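\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE \bf How Many Agents Need Feedback? Limits on Steering Opinions in Signed Periodically Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The controller of Priya and Tripathy steers a signed time-varying network to any target by combining feedforward at all agents with feedback at the root agents. We determine how much faster it can be made by adding nonnegative diagonal feedback at the best fixed set of $m$ of the $n$ followers. The networks are periodic with arbitrary period, have weights bounded by $M$, and are $\delta$-connected from a closed root set over every window of length $T$. For fixed $T$ and $0<\delta<M$, the logarithm of the worst-case time constant is asymptotic to $\frac12(M-\delta)Tr^2$ as $n\to\infty$. Here $r=n/(m+1)$ if $m\ll n^{2/3}$, whereas $r=\log(m^3/n^2)/\log(n/(n-m))$ if $m\gg n^{2/3}$ and $n-m=n^{1-o(1)}$. At the transition $m=\Theta(n^{2/3})$ we find the order of this logarithm but not its constant. In particular, feedback at $99\%$ of the followers does not guarantee a polynomial time constant. Such a guarantee holds exactly when the fraction of followers without feedback is at most $e^{-\Omega(\sqrt{\log n})}$. If the period is polynomially bounded, order $n/\sqrt{\log n}$ followers with feedback are necessary and sufficient.
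\end{abstract}

\section{INTRODUCTION}

An institution that wants to move public opinion can act on a plan prepared in advance, or it can observe individuals and respond to what they currently believe. The second kind of action is feedback. It is costly, because each person who receives it must be monitored. This raises a basic design question: how many people need feedback for the whole population to approach the target quickly, when trust and distrust change over time?

Priya and Tripathy \cite{priya} study targeted opinion formation for the signed dynamics of \cite{altafini}. Their controller has a feedforward term, which makes the target an equilibrium, and a diagonal feedback term on a fixed root set. They obtain exponential convergence under uniform $\delta$-connectivity and persistent structural balance of the roots. Their contraction estimate deteriorates exponentially with the size of the network, and their condition (P2) sets every follower gain to zero. The natural improvement is therefore to give feedback to some well-chosen followers, that is, to \emph{pin} them.

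Convergence under this kind of connectivity goes back to Moreau \cite{moreau}, and explicit rates were given in \cite{shi}. For $N$ agents and a persistent graph of depth $d$, the estimate of \cite{ancona} yields a time constant $e^{O(Nd)}$ in our normalization. Decaying connectivity is treated in \cite{cicolani}, and tight discrete-time estimates appear in \cite{angeli}. These works do not optimize over pinned agents.

A second line of work selects leaders for a given switching network. It includes submodular and supermodular methods \cite{clark,chen} and performance measures for Markov switching \cite{cen}. The closest formulation to ours is \cite{zhang}, which ranks pinned nodes of a periodically switched network by the resulting Floquet exponent. These results compare placements within one network. They do not determine the rate that the best placement guarantees over a class of networks. Limits in terms of the number of actuators are known for control energy and optimal cost in static networks \cite{pasqualetti,summers}. We know of no matching bounds for the convergence rate in time-varying directed networks.

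We prove such bounds for periodic networks with bounded weights, a closed root set and uniform $\delta$-connectivity. For every budget $m$, we find the order of the logarithm of the worst-case time constant. Whenever it diverges and $m^3/n^2$ tends to $0$ or $\infty$, we also find its leading constant. The guarantees use one constant gain and need no structural balance. The slow examples resist all nonnegative time-varying gains, even if the designer knows the entire future of the network. The main step shows that any admissible network, given enough time, funnels the influence on all followers through the roots and a random set of at most $m$ followers. Pinning then becomes a covering problem. For $m\gg n^{2/3}$, our bounds are governed by rare times at which the pinned set happens to be well placed.

Several tools are borrowed. Random walks are used for leader selection in \cite{clark}, and coalescing backward walks come from the voter model \cite{holley}. Lemma~\ref{lem:spread} is a quantitative form of the cut argument of \cite{moreau}. That periodic switching can make a random walk exponentially slow is known from \cite{avin}. Our two-stage covering adapts the alteration method \cite{alon}.

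Section~\ref{pre} fixes notation and Section~\ref{problem} states the problem. Section~\ref{main} contains the lemmas and the main theorems. Section~\ref{num} evaluates the examples, Section~\ref{disc} discusses scope, and Section~\ref{con} concludes.

\section{Notations and Preliminaries}\label{pre}

\subsection*{Notations}
We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $|U|$ for the size of a set, and $x_+=\max\{x,0\}$. Logarithms are natural. An $r$-set is a set with $r$ elements. The relation $f\sim g$ means $f/g\to1$. The parameters $M,\delta,T,\kappa$ are fixed throughout, and implied constants may depend on them.

\subsection*{Preliminaries}
Let $w_{ij}(t)\ge0$ be bounded and piecewise continuous, with $i,j$ in a finite set. The \emph{backward walk} started from $i$ at time $t$ is the Markov chain $X(\sigma)$ with $X(0)=i$ that jumps from $j$ to $l$ at rate $w_{jl}(t-\sigma)$. We call $\sigma$ its \emph{age}. If
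\[
\dot y_i=\sum_j w_{ij}(t)(y_j-y_i)-c_iy_i ,
\]
then the Feynman--Kac formula states that, for $s\le t$,
\begin{equation}\label{FK}
y_i(t)=\E\Big[y_{X(t-s)}(s)\,e^{-\int_0^{t-s}c_{X(\sigma)}d\sigma}\Big].
\end{equation}
We also use the comparison principle for linear systems with nonnegative off-diagonal coefficients.

\section{Problem statement}\label{problem}

\subsection{Network dynamics and assumptions}
The agents form a set $V=S\cup R$, with a nonempty root set $S$ and a disjoint set $R$ of $n$ followers. Their opinions obey
\begin{equation}\label{sys}
\dot x_i=\sum_j|a_{ij}(t)|\big(\operatorname{sgn}(a_{ij}(t))x_j-x_i\big)+u_i ,
\end{equation}
or $\dot{\mathbf x}=-L(t)\mathbf x+\mathbf u$. Fix $0<\delta<M$ and $T,\kappa>0$, and put
\[
\tau=(1-\delta/M)T,\qquad \gamma=M\tau=(M-\delta)T .
\]
We assume the following about $A(t)=(a_{ij}(t))$, $t\in\mathbb R$.
\begin{itemize}
\item[(A1)] The weights are piecewise continuous, $a_{ii}\equiv0$, and $|a_{ij}|\le M$.
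\item[(A2)] The root set is closed: $a_{ij}\equiv0$ for $i\in S$, $j\in R$.
\item[(A3)] $A$ is periodic. Its period is arbitrary.
\end{itemize}
Assumptions (A1) and (A2) are used in \cite{priya}. Assumption (A3) is additional, and holds for the example simulated there.

\subsection{Arcs and connectivity}
\begin{definition}
The arc from $j$ to $i$ is a \emph{$\delta$-arc} on $[t,t+T)$ if $\int_t^{t+T}|a_{ij}|\ge\delta T$. A network is \emph{admissible} if (A1)--(A3) hold and, for every $t$, each follower can be reached from $S$ along $\delta$-arcs on $[t,t+T)$.
\end{definition}
The paths may change with $t$, and the signs are arbitrary.

\subsection{Targeted opinion formation with a feedback budget}
For a target $\mathbf x_d$, the control law of \cite{priya} is
\[
\mathbf u=L(t)\mathbf x_d-K(t)(\mathbf x-\mathbf x_d),\quad K=\operatorname{diag}(k_i).
\]
The error $\mathbf z=\mathbf x-\mathbf x_d$ satisfies
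\begin{equation}\label{err}
\dot{\mathbf z}=-(L(t)+K(t))\mathbf z .
\end{equation}
Let $\Phi$ be the transition matrix of \eqref{err}, and define the rate
\[
\lambda(A,K)=\liminf_{t\to\infty}-\tfrac1t\log\|\Phi(t,0)\| .
\]
For constant $K$ this is a limit, by Floquet theory.

\begin{definition}
Let $0\le m<n$. A gain $K$ has \emph{budget $m$} if the $k_i$ are nonnegative and locally integrable, and vanish outside $S\cup P$ for some fixed $P\subseteq R$ with $|P|\le m$. Set
\[
\Lambda(n,m)=\inf_A\ \sup_K\ \lambda(A,K),
\]
where $A$ ranges over admissible networks with $n$ followers and $K$ over gains of budget $m$.
\end{definition}
Thus $1/\Lambda$ is the worst-case time constant when the pinned set and its gains are chosen after the network is known. The design in \cite{priya} has $m=0$. We write $K_P$ for the constant gain that equals $\kappa$ on $S\cup P$ and zero elsewhere.

\section{Limits of the controller design}\label{main}

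Lemmas~\ref{lem:walk}--\ref{lem:rate} give a rate that can be achieved on every admissible network. Lemmas~\ref{lem:trap} and~\ref{lem:shuffle} construct slow networks. The theorems then compare the two.

Merge the roots into one absorbing state $0$. All walks below live on $R\cup\{0\}$ and have rates
\[
w_{ij}=|a_{ij}|,\qquad w_{i0}=\sum_{l\in S}|a_{il}|\qquad(i,j\in R).
\]
Complements are taken in $R\cup\{0\}$, and $P_0=P\cup\{0\}$.

\begin{lemma}\label{lem:walk}
Let $K=K_P$. Let $Z_i$ be the time spent in $P_0$, up to age $t-s$, by the walk started from $i$ at time $t$. Then
\[
\|\Phi(t,s)\|\le\max_{i\in R}\E\,e^{-\kappa Z_i}.
\]
\end{lemma}
\begin{proof}
Almost everywhere,
\[
\tfrac{d}{dt}|z_i|\le\sum_j|a_{ij}|(|z_j|-|z_i|)-k_i|z_i| .
\]
Hence $|z_i(t)|\le y_i(t)\|\mathbf z(s)\|$, where $\mathbf y$ solves the corresponding equality with $\mathbf y(s)=\mathbf 1$. By (A2), $y_i(t)=e^{-\kappa(t-s)}$ for every root, so the roots can be merged. For $i\in R$, \eqref{FK} gives $y_i(t)=\E e^{-\kappa Z_i}\ge e^{-\kappa(t-s)}$.
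\end{proof}

Define the decreasing sequence
\[
\epsilon_1=1,\qquad \epsilon_r=\epsilon_{r-1}\,\frac{\delta T}{r}\,e^{-\delta T-\gamma r}\quad(r\ge2).
\]
It does not depend on $n$, and
\begin{equation}\label{eps}
\log(1/\epsilon_r)=\tfrac\gamma2r^2+O(r\log 2r).
\end{equation}

\begin{lemma}\label{lem:spread}
Let $\pi_\sigma$ be the law at age $\sigma$ of any walk in an admissible network. If $U\subseteq R$, $|U|<r$ and $\sigma\ge(r-1)T$, then $\pi_\sigma(U^c)\ge\epsilon_r$.
\end{lemma}
\begin{proof}
We use induction on $r$. The claim is trivial for $U=\varnothing$, which covers $r=1$. Otherwise, consider the time window corresponding to the ages $[\sigma-T,\sigma]$. On it, some $\delta$-arc goes from an agent outside $U$ to some $i\in U$. Let $b(s)\le M$ be its absolute weight at age $s$, and put $h=\delta T/(Mr)$. Since $\tau+h\le T$,
\[
\int_{\sigma-\tau-h}^{\sigma}b\ \ge\ \delta T-M(T-\tau-h)=Mh .
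\]
Let $f(s)=\pi_s(U^c)$. The induction hypothesis for $U\setminus\{i\}$ gives $\pi_s(i)+f(s)\ge\epsilon_{r-1}$ for $s\ge\sigma-T$. Each state jumps into $U$ at rate at most $M(r-1)$. Therefore
\[
f'\ge b\,\pi_s(i)-M(r-1)f\ge b\,\epsilon_{r-1}-Mrf .
\]
Integrating over $[\sigma-\tau-h,\sigma]$ gives
\[
f(\sigma)\ge Mh\,\epsilon_{r-1}e^{-Mr(\tau+h)}=\epsilon_r .\qedhere
\]
\end{proof}

If each walk spreads over $\ell$ followers, then more than $n/\ell$ walks must overlap. To use this, put $H_1=0$ and
\[
H_\ell=\ell T\,\lceil 2n(n+1)/\epsilon_\ell\rceil\qquad(\ell\ge2).
\]

\begin{lemma}\label{lem:merge}
Start one walk from each $i\in R$ at the same time, and let $Y_i$ be its position at age $H_\ell$. The variables $Y_i$ can be coupled so that the set $C=\{Y_i:i\in R\}\setminus\{0\}$ satisfies
\[
\Pr(|C|\le n/\ell)\ge\tfrac12 .
\]
\end{lemma}
\begin{proof}
The case $\ell=1$ is trivial. Let $\ell\ge2$ and $\theta=\epsilon_\ell/(n+1)$. Divide the ages into $J=\lceil2n/\theta\rceil$ blocks of length $\ell T$. For a block with transition matrix $\Pi$ and for $v\in R$, put
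\[
F_v=\{j\in R\cup\{0\}:\Pi(v,j)\ge\theta\}.
\]
Either $0\in F_v$ or $|F_v|\ge\ell$. Indeed, $\Pi(v,F_v^c)<(n+1)\theta=\epsilon_\ell$, so the failure of both alternatives would contradict Lemma~\ref{lem:spread}.

We couple the walks block by block. Walks at the same state move together. Let $C_k$ be the set of occupied followers after $k$ blocks, and suppose $|C_k|>n/\ell$. Then either $0\in F_v$ for some $v\in C_k$, or two of the sets $F_v$, $v\in C_k$, share a state. In the first case, the walks at $v$ are absorbed with probability at least $\theta$. In the second, we couple the two rows of $\Pi$ so that both moves end at the shared state with probability at least $\theta$. All other moves are drawn independently, as are all moves when $|C_k|\le n/\ell$.

Given the past, each walk moves according to its row of $\Pi$, so each $Y_i$ has the required law. The size $|C_k|$ never increases, and for $k<J$,
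\[
\E\big[|C_k|-|C_{k+1}|\big]\ge\theta\Pr(|C_J|>n/\ell).
\]
Summing over $k$ gives $n\ge J\theta\Pr(|C_J|>n/\ell)$.
\end{proof}

The next lemma is the covering estimate. The sets in it may overlap in any way.

\begin{lemma}\label{lem:hit}
Let $j\ge1$ and $kj\le n/2$. Given at most $k$ subsets of $R$, each of size at least $j$, a sample of $k$ independent uniform points of $R$ meets all of them with probability at least
\[
\phi(k)=k!\,(j/n)^k\ge\big(kj/(en)\big)^k .
\]
\end{lemma}
\begin{proof}
We use induction on $k$. An empty family is trivial. Otherwise, repeat sets so that there are exactly $k$. Let $d_v$ be the number of them containing $v$, so $\sum_vd_v\ge kj$. If the first point is $v$ and $d_v\ge1$, the next $k-d_v$ points meet the remaining sets with probability at least $\phi(k-d_v)$. Since $\phi(l-1)/\phi(l)=n/(lj)\ge2$ for $1\le l\le k$,
\[
\phi(k-d_v)\ge2^{d_v-1}\phi(k-1)\ge d_v\,\phi(k-1).
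\]
Averaging over $v$ gives at least $(kj/n)\phi(k-1)=\phi(k)$.
\end{proof}

Let $q(k,r)$ be the minimum, over families of at most $k$ $r$-sets in $R$, of the probability that a uniform $m$-set in $R$ meets them all. A random set with at most $m$ elements and a permutation-invariant law can be enlarged to a uniform $m$-set. Any such random set may therefore be used to bound $q$ from below.

\begin{lemma}\label{lem:rate}
Let $A$ be admissible, $\ell\ge1$ and $1\le r\le n$. The average of $\lambda(A,K_P)$ over all $m$-sets $P\subseteq R$ is at least
\[
\frac{(1-e^{-\kappa T})\,\epsilon_r\,q(\lfloor n/\ell\rfloor,r)}{2r\,(H_\ell+rT)} .
\]
\end{lemma}
\begin{proof}
Put $H=H_\ell+rT$. Start the walks at a time $t$, and take $(Y_i)$ and $C$ from Lemma~\ref{lem:merge}. For a walk that is at $v$ at age $H_\ell$, let $\nu_v$ be its law averaged over the ages $[H-T,H]$. By concavity, $1-e^{-\kappa x}\ge(1-e^{-\kappa T})x/T$ on $[0,T]$. Applying this to the time spent in $P_0$ during those ages gives
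\begin{equation}\label{kill}
1-\E e^{-\kappa Z_i}\ge(1-e^{-\kappa T})\,\E\,\nu_{Y_i}(P_0).
\end{equation}
By Lemma~\ref{lem:spread}, $\nu_v(U^c)\ge\epsilon_r$ for all $U\subseteq R$ with $|U|<r$.

For each $v\in R$, construct a random $r$-set $B_v\subseteq R$, independently of $(Y_i)$, as follows. Make up to $r$ draws. Each is taken from $\nu_v$ conditioned on avoiding the followers already drawn. If $0$ is drawn, stop and complete the set in any fixed way. This construction does not involve $P$. The set $B_v$ can meet $P$ only if some draw lies in $P_0$. Hence, for every $P$,
\begin{equation}\label{list}
\Pr(B_v\cap P\ne\varnothing)\le r\,\nu_v(P_0)/\epsilon_r .
\end{equation}

Let $\mathcal E_P$ be the event that $P$ meets $B_v$ for every $v\in C$. For each $i\in R$,
\[
\Pr\big(\mathcal E_P\mid (Y_j)_{j\in R}\big)\le r\,\nu_{Y_i}(P_0)/\epsilon_r .
\]
This follows from \eqref{list} if $Y_i\ne0$, and from $\nu_0(P_0)=1$ otherwise. Together with \eqref{kill} and Lemma~\ref{lem:walk}, it gives
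\[
-\log\|\Phi(t,t-H)\|\ge(1-e^{-\kappa T})\frac{\epsilon_r}{r}\Pr(\mathcal E_P).
\]
By Lemma~\ref{lem:merge} and the definition of $q$, the average of $\Pr(\mathcal E_P)$ over $P$ is at least $\frac12q(\lfloor n/\ell\rfloor,r)$. Apply this for $t=H,2H,\dots,kH$, use submultiplicativity of the norm, divide by $kH$, and let $k\to\infty$.
\end{proof}

We turn to slow networks. They have a single root and nonnegative weights, so they also satisfy the structural balance hypothesis of \cite{priya}.

A \emph{trap} of size $r$ consists of followers labeled $1,\dots,r$, with the root labeled $r+1$. The only arcs into these followers have weights
\[
a_{kl}=M\quad(l<k),\qquad a_{k,k+1}=b_k(t).
\]
The \emph{gate} $b_k$ equals $0$ on the intervals
\[
I_{j,k}=[\,jT-k\tau,\ jT-(k-1)\tau\,),\qquad j\in\mathbb Z,
\]
and equals $M$ elsewhere. Its integral over any window of length $T$ is $M(T-\tau)=\delta T$. The gates thus form a path of $\delta$-arcs from the root through the whole trap. Put $D=\lceil T/\tau\rceil$ and
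\[
\mu_r=M\exp\big(-\tfrac\gamma2(r-D-3)_+^2\big).
\]

\begin{lemma}\label{lem:trap}
Suppose that on $[s,t_1]$ the root has zero error and the members of a trap of size $r$ have zero gain. If their errors are at least $\alpha\ge0$ at time $s$, then at time $t_1$ they are at least $\alpha e^{-\gamma r-\mu_r(t_1-s)}$.
\end{lemma}
\begin{proof}
Start a walk in the trap at time $t_1$. For $0\le k<r$, let $f_k(t)$ be the probability that it lies in $\{k+1,\dots,r\}$ at age $t_1-t$. By \eqref{FK}, it suffices to bound $f_0(s)$ from below. We have $f_0(t_1)=1$ and
\begin{equation}\label{abs}
0\le\dot f_0\le Mf_{r-1}\le Mf_0 .
\end{equation}
This proves the claim if $r\le D+3$, so assume $r>D+3$.

While $b_k=0$, the walk cannot enter $\{k+1,\dots,r\}$, and it leaves this set at rate at least $Mk$. So for $jT\le t_1$ and $1\le k<r$,
\begin{equation}\label{wall}
f_k(jT-k\tau)\le e^{-\gamma k}f_{k-1}(jT-(k-1)\tau).
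\end{equation}
Let $t\le t_1-r\tau$. Since $D\tau\ge T$, we have $t\in I_{j,k}$ for some $j$ and some $k$ with $r-D\le k\le r-1$. Then $jT\le t+k\tau\le t_1$. Iterating \eqref{wall} and using \eqref{abs},
\begin{align*}
f_{r-1}(t)\le f_k(t)&\le f_{k-1}(jT-(k-1)\tau)\\
&\le e^{-\gamma k(k-1)/2}f_0(jT)\\
&\le e^{-\gamma k(k-3)/2}f_0(t).
\end{align*}
Hence $\dot f_0\le\mu_rf_0$ for $t\le t_1-r\tau$. On the remaining interval, of length at most $r\tau$, \eqref{abs} shows that $f_0$ changes by a factor of at most $e^{\gamma r}$.
\end{proof}

Fixed traps are defeated once each contains a pinned agent. We therefore rebuild them repeatedly from different groups of followers.

\begin{lemma}\label{lem:shuffle}
Let $1\le r\le n$ and $g=\lfloor n/r\rfloor$. If $g>m$, there is an admissible $T$-periodic network on which every gain of budget $m$ has rate at most $\mu_r$. For every $m<n$,
\begin{equation}\label{slow}
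\Lambda(n,m)\le\mu_r+Mr\exp\Big(-g\Big(\frac{n-m-r}{n}\Big)_+^r\Big).
\end{equation}
\end{lemma}
\begin{proof}
Given an ordering of $R$, form $g$ traps from consecutive groups of $r$ followers. Each remaining follower listens only to the root, with weight $M$. If $g>m$, one trap contains no pinned agent, and Lemma~\ref{lem:trap} proves the first claim.

For \eqref{slow}, let $W$ be a positive multiple of $T$. One period consists of $n!$ rounds, one for each ordering of $R$. A round has two phases.
\begin{itemize}
\item In the \emph{mixing phase}, of length $T$, every follower listens to all other agents with weight $M$.
\item In the \emph{trap phase}, of length $W$, the network is the one described above for the current ordering.
\end{itemize}
A window of length $T$ meets at most one trap phase. The arcs of that phase have full weight $M$ during the mixing phases. Hence the network is admissible.

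Fix a gain of budget $m$, and enlarge its pinned set $P$ to size $m$. Start with error $1$ on $R$ and $0$ at the root. All errors stay nonnegative, and the root error stays zero. Let $\alpha$ be the largest error on $R\setminus P$ at the start of a round, attained at $v$. During mixing, $\dot z_v\ge-Mnz_v$, and every other $i\in R\setminus P$ satisfies $\dot z_i\ge Mz_v-Mnz_i$. After mixing, all errors on $R\setminus P$ are therefore at least $c_n\alpha$, where $c_n=\min\{1,MT\}e^{-MnT}$.

If some trap of the round avoids $P$, Lemma~\ref{lem:trap} shows that the largest error on $R\setminus P$ ends at no less than $c_n\alpha e^{-\gamma r-\mu_rW}$. In any case it ends at no less than $c_n\alpha e^{-MrW}$, because the weights into a follower sum to at most $Mr$ in the trap phase. Let $\bar q$ be the fraction of orderings in which $P$ meets every trap. Multiplying over whole periods gives
\[
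\lambda(A,K)\le\mu_r+Mr\bar q+(\gamma r-\log c_n)/W .
\]
The number $\bar q$ is the probability that a uniform $m$-set meets $g$ given disjoint $r$-sets $B_1,\dots,B_g$. It does not depend on $P$. Letting $W\to\infty$ gives $\Lambda\le\mu_r+Mr\bar q$.

The probability of missing one given $r$-set is
\[
p=\binom{n-m}{r}\Big/\binom nr\ge\Big(\frac{n-m-r}{n}\Big)_+^r .
\]
It remains to show $\bar q\le(1-p)^g$, an instance of negative association \cite{joag}. Assume $p>0$. Take a uniform $m$-set and move its points in $B_k$ to uniformly chosen vacant places outside $B_k$. The result is a uniform $m$-set conditioned to miss $B_k$, and no point in $B_1,\dots,B_{k-1}$ is lost. Thus missing $B_k$ is nonnegatively correlated with meeting all of $B_1,\dots,B_{k-1}$. Induction on $k$ completes the proof.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Fix $0<\delta<M$ and $T>0$, and let $\gamma=(M-\delta)T$. Let $n\to\infty$ with $0\le m=m(n)<n$, and write $\Lambda=\Lambda(n,m)$.
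\begin{itemize}
\item[(a)] If $m=o(n^{2/3})$, then
\[
\log\frac1\Lambda\sim\frac\gamma2\Big(\frac n{m+1}\Big)^2 .
\]
\item[(b)] If $m=\Theta(n^{2/3})$, then $\log(1/\Lambda)=\Theta(n^{2/3})$.
\item[(c)] If $m/n^{2/3}\to\infty$ and $n-m=n^{1-o(1)}$, then
\[
\log\frac1\Lambda\sim\frac\gamma2\left(\frac{\log(m^3/n^2)}{\log(n/(n-m))}\right)^2 .
\]
\item[(d)] If $n-m\le n^{1-c}$ for a fixed $c>0$, then $\Lambda=\Theta(1)$, with constants that may depend on $c$.
\end{itemize}
The same statements hold if only the constant gains $K_P$ are allowed, for any fixed $\kappa>0$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:rate} and \eqref{eps} give
\begin{align}
\log\frac1\Lambda\le{}&\frac\gamma2(\ell^2+r^2)+\log\frac1{q(\lfloor n/\ell\rfloor,r)}\nonumber\\
&+O(\ell\log2\ell+r\log2r+\log n),\label{master}
\end{align}
where the term $\log n$ is absent if $\ell=1$. This bound uses only the gains $K_P$, while Lemma~\ref{lem:shuffle} covers all gains. The last sentence of the theorem will therefore follow.

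Fix $\eta\in(0,1/4)$ and put $d=n/(m+1)$. Except in Step 4, take $\ell=\lfloor d\rfloor+1$, so that $\lfloor n/\ell\rfloor\le m$. All estimates below are for large $n$.

\textbf{Step 1} (Small and critical budgets):
Let $m=O(n^{2/3})$, so $d=\Omega(n^{1/3})$. The first part of Lemma~\ref{lem:shuffle}, with $r=\lfloor d\rfloor$, gives
\[
\log(1/\Lambda)\ge(\gamma/2-o(1))d^2 .
\]
For the other direction, take $r=\lceil\eta d\rceil$. Then $mr\le n/2$, and Lemma~\ref{lem:hit} gives $q(m,r)\ge(\eta/(2e))^m$. By \eqref{master},
\[
\log\frac1\Lambda\le\Big(\frac\gamma2+o(1)\Big)(1+\eta^2)d^2+m\log\frac{2e}\eta .
\]
In case (b), both $m$ and $d^2$ have order $n^{2/3}$, which proves (b). In case (a), $m=o(d^2)$, and letting $\eta\to0$ proves (a).

For the remaining cases, put
\[
\chi=\frac{m^3}{n^2},\quad \omega=\frac nm,\quad \beta=\log\frac n{n-m},\quad \varrho=\frac{\log\chi}\beta .
\]
Here $\chi\to\infty$. Since $\beta\ge1/\omega$ and $\omega^3=n/\chi$,
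\begin{equation}\label{cube}
\varrho^3\le n(\log\chi)^3/\chi=o(n).
\end{equation}
If $m\le n/2$, then $\beta\le2/\omega$, so
\begin{equation}\label{rho}
\varrho\ge\tfrac12\,\omega\log\chi .
\end{equation}
If $m>n/2$, then $\log\chi=\log n+O(1)$. It follows that $\varrho\to\infty$ in case (c) and that $\varrho$ is bounded in case (d).

\textbf{Step 2} (Slow networks in case (c)):
Take $r=\lfloor(1-\eta)\varrho\rfloor$. By \eqref{cube} and $n-m=n^{1-o(1)}$, we have $r^2=o(n-m)$. Consequently,
\begin{align*}
\Big\lfloor\frac nr\Big\rfloor\Big(\frac{n-m-r}n\Big)^r
&=(1-o(1))\frac nr\,e^{-\beta r}\\
&\ge(1-o(1))\frac nr\,\chi^{\eta-1}\\
&\ge(1-o(1))\,r^2\frac{\chi^\eta}{(\log\chi)^3},
\end{align*}
where the last line uses \eqref{cube}. The factor multiplying $r^2$ tends to infinity. Hence \eqref{slow} gives $\Lambda\le2\mu_r$, and
\[
\log(1/\Lambda)\ge(\gamma/2-o(1))(1-\eta)^2\varrho^2 .
\]

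\textbf{Step 3} (Achievable rate in case (c), $m\le n/2$):
By \eqref{rho}, $\ell=o(\varrho)$ and $\log n=\log\chi+3\log\omega=O(\varrho)$. Take
\[
r=\lceil(1+\eta)\varrho\rceil,\qquad k=\lceil\omega^2\rceil,\qquad j=\lfloor\omega\rfloor .
\]
Since $\omega^2=m/\chi$, we have $k=o(m)$ and $kj=o(n)$. Also $j\le r\le n$.

Consider any family of at most $m$ $r$-sets. First draw a uniform $(m-k)$-set. It misses a given member with probability at most
\[
\Big(\frac{n-m+k}n\Big)^r\le e^{-(\beta-2k/n)r}\le\chi^{-1-\eta/2}\le\frac1{2\chi},
\]
because $k/n=o(\beta)$. The expected number of missed members is at most $m/(2\chi)\le k/2$. With probability at least $1/2$, at most $k$ are missed. Now add $k$ independent uniform points. Since $kj/n\ge1/(2\chi)$, Lemma~\ref{lem:hit} yields
\[
q(m,r)\ge\tfrac12(2e\chi)^{-k}.
\]
By \eqref{rho}, $\log(1/q(m,r))=O(\omega^2\log\chi)=o(\varrho^2)$. So \eqref{master} gives
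\[
\log(1/\Lambda)\le(\gamma/2+o(1))(1+\eta)^2\varrho^2 .
\]

\textbf{Step 4} (Achievable rate for $m>n/2$):
Take $\ell=1$ and $r=\lceil\log(2n)/\beta\rceil$. Since $\chi>n/8$ and $\beta>\log2$, we have $r\le\varrho+5\le n$. A union bound gives $q(n,r)\ge1-ne^{-\beta r}\ge1/2$. By \eqref{master},
\[
\log(1/\Lambda)\le\tfrac\gamma2\varrho^2+O\big((\varrho+1)\log(\varrho+2)\big).
\]
Together with Steps 2 and 3, and letting $\eta\to0$, this proves (c). In case (d), it shows that $\Lambda$ is bounded away from zero. Finally, \eqref{slow} with $r=1$ gives $\Lambda\le2M$.
\end{proof}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}:
\begin{itemize}
\item[(i)] If $m=\lfloor pn\rfloor$ with fixed $0<p<1$, then
\[
\log\frac1\Lambda\sim\frac{\gamma\,(\log n)^2}{2\,(\log(1-p))^2}.
\]
\item[(ii)] $1/\Lambda\le n^{O(1)}$ if and only if $n-m\le ne^{-\Omega(\sqrt{\log n})}$.
\item[(iii)] $1/\Lambda=O(1)$ if and only if $n-m\le n^{1-\Omega(1)}$.
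\end{itemize}
\end{corollary}
\begin{proof}
Part (i) is a case of Theorem~\ref{thm:main}(c). Since $\Lambda$ is nondecreasing in $m$, it follows that each of the four conditions in (ii) and (iii) forces $m>n/2$ for large $n$. Then $\varrho\sim(\log n)/\beta$, and every subsequence has a further subsequence in case (c) or (d). Hence $1/\Lambda$ is polynomially bounded exactly when $\varrho=O(\sqrt{\log n})$, and bounded exactly when $\varrho=O(1)$.
\end{proof}

The networks behind case (c) have very long periods. The next theorem shows that a short period removes the transition at $n^{2/3}$, up to polynomial factors in the time constant.

\begin{theorem}\label{thm:short}
For $T_p\ge T$, define $\Lambda_{T_p}(n,m)$ like $\Lambda(n,m)$, using only admissible networks with a period at most $T_p$. Let $n\ge2$, $0\le m<n$, $d=n/(m+1)$ and $\ell=\lfloor d\rfloor+1$. There is $c=c(M,T,\kappa)>0$ such that
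\[
\frac{c}{n^3(H_\ell+T_p)}\le\Lambda_{T_p}(n,m)\le\mu_{\lfloor d\rfloor}.
\]
If $T\le T_p\le n^{O(1)}$, it follows that
\[
\log(1/\Lambda_{T_p})=\tfrac\gamma2d^2+O(d\log 2d+\log n),
\]
and $1/\Lambda_{T_p}\le n^{O(1)}$ if and only if $m=\Omega(n/\sqrt{\log n})$.
\end{theorem}
\begin{proof}
The upper bound is the first part of Lemma~\ref{lem:shuffle}. For the lower bound, apply Lemma~\ref{lem:merge} to walks started at time $H_\ell+T$. Call a pair $(i,v)$ \emph{light} if $\Pr(Y_i=v)<1/(2n(n+1))$. The probability that some pair $(i,Y_i)$ is light is less than $1/2$. So there is an outcome with no such pair and with $|C|\le n/\ell<m+1$. Let $P$ be the set $C$ in this outcome, and use the gain $K_P$.

Each walk is in $P_0$ at age $H_\ell$ with probability at least $1/(2n(n+1))$. It leaves $P_0$ at rate at most $Mn$, so it stays for a further time $T/n$ with conditional probability at least $e^{-MT}$. By Lemma~\ref{lem:walk}, for a suitable $c$,
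\[
\|\Phi(H_\ell+T,0)\|\le1-\frac{e^{-MT}(1-e^{-\kappa T/n})}{2n(n+1)}\le1-\frac{2c}{n^3}.
\]
The same lemma gives $\|\Phi(t,s)\|\le1$ for $s\le t$. Some multiple of the period lies between $H_\ell+T$ and $H_\ell+2T_p$, and the contraction recurs with that spacing. This proves the lower bound. The remaining claims follow from \eqref{eps} and the definition of $\mu_r$.
\end{proof}

\section{Numerical Illustration}\label{num}

The following values come from evaluating Lemma~\ref{lem:shuffle}; no simulation is involved. Take $M=1$, $\delta=1/2$ and $T=10$. Then $\tau=\gamma=5$ and $D=2$. Each trap alternates between two graphs, with dwell time $5$.

For $n=90$ and $m=9$, use ten traps of size $9$. Every choice of pinned followers and gains has rate at most $e^{-40}<5\cdot10^{-18}$.

For $n=10^5$ and $m=n/2$, the designer can pin every fixed trap of size at least two. Reshuffled traps of size $8$ nevertheless give
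\[
\Lambda(n,m)\le e^{-22.5}+8e^{-48}<2\cdot10^{-10}.
\]

\section{Discussion}\label{disc}

The exponent $2/3$ comes from two competing ways in which error disappears. It leaks out of an unpinned trap of size $r$ at a rate of about $e^{-\gamma r^2/2}$. It is also removed in rounds where the pinned set meets all $n/r$ traps. When $r$ is a constant factor above $n/m$, such rounds have frequency $e^{-\Theta(m)}$. The two exponents have the same order when $(n/m)^2$ has order $m$.

For small budgets, the obstruction extends beyond diagonal feedback. Let $m\le n-2$ and $\mathbf u=L(t)\mathbf x_d+\mathbf v$, where $\mathbf v$ is any locally integrable input supported on $S\cup P$. Use $m+2$ identical fixed traps of size $r=\lfloor n/(m+2)\rfloor$. Two of them avoid $P$. The difference of their errors obeys the trap dynamics with zero root error, whatever $\mathbf v$ is. Starting them at $+1$ and $-1$, Lemma~\ref{lem:trap} gives $\|\mathbf z(t)\|\ge e^{-\gamma r-\mu_rt}$. Thus, when $m\to\infty$ and $m=o(n^{2/3})$, no such input improves the constant in Theorem~\ref{thm:main}(a). We make no corresponding claim for case (c).

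The slow examples also belong to the larger class in which (A3) is dropped. In that class, the proof of Lemma~\ref{lem:rate} still gives its rate over any prescribed horizon that is a multiple of $H_\ell+rT$, but the pinned set may depend on the horizon. Pinned sets that move over time are not covered by our results.

\section{Conclusion}\label{con}

We have quantified how far nonnegative diagonal feedback at a fixed set of followers can accelerate the controller of \cite{priya} on admissible periodic networks. A budget $m=o(n^{2/3})$ asymptotically divides the logarithm of the worst-case time constant by $(m+1)^2$. When the period is unrestricted, larger budgets are less effective, and no fixed fraction below one guarantees a polynomial time constant. The leading constant in the window $m=\Theta(n^{2/3})$ remains open. So does the efficient computation of a pinned set that attains the guarantees.

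\end{document}
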